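# A Short Proof of the Equivalence Between Ordinal Similarity and Neighborhood Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing two representations through triplets and comparing them through nearest neighbors are closely related tasks. Soares et al. (2026) proved that the Triplet Similarity Index (TSI) equals 1 exactly when Mutual Nearest Neighbors (MutualNN) equals 1 at every scale. They also proved that TSI never exceeds a weighted average $M$ of the MutualNN scores. We give shorter, self-contained proofs of both results. The equivalence follows by inspecting a single neighborhood, and the argument also allows ties. For the bound, we observe that both scores compare the same two chains of neighborhoods, paired in two different ways. One line of set inequalities then gives $1-M\le 1-\mathrm{TSI}\le 2(1-M)$, which contains both results and adds a converse to the bound. The same line proves both halves of the Diaconis–Graham inequality, with no induction and no case analysis.

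## 1. Introduction

Measuring whether two models arrange the same data in the same way is a recurring problem in representation learning. MutualNN does this by counting shared nearest neighbors (Huh et al., 2024). TSI does it by counting the triplets on which two spaces agree about which of two points is nearer to a third. Soares et al. (2026) connect the two through an equivalence at perfect alignment (their Corollary 1) and a bound at partial alignment (their Appendix F). Their paper labels no statement as a theorem. We take as its main theorem the equivalence, which their abstract singles out, together with the bound that quantifies it.

The available proofs take three separate routes:

- *(i)* **Reconstructing the ranking.** The equivalence is proved by recovering every $k$-th neighbor from consecutive neighborhoods, which requires the absence of ties.
- *(ii)* **Passing through Kendall's tau.** The bound is proved by rewriting TSI as an adjusted rank correlation, reindexing by a sorting permutation, and reducing the claim in stages.
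- *(iii)* **Comparing permutation distances.** Both results can also be deduced from the inequality of Diaconis and Graham (1977), whose two halves are normally proved by two different arguments.

We work with the neighborhoods themselves. Around each point, each space has an increasing chain of them. MutualNN compares two neighborhoods that have *the same size*. TSI compares two neighborhoods that *stop just before the same point*. The triangle inequality converts one pairing into the other. Our contributions are:

- **Perfect Alignment (Section 4.1):** We prove the equivalence by naming one neighborhood that detects a given disagreement (Theorem 1).
- **Partial Alignment (Section 4.2):** We prove the bound and its converse together, from the definitions alone (Theorem 2).
- **Optimal Constants (Section 5):** We show that neither constant can be improved, even in Euclidean space (Proposition 1).

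No outside result is used in any proof.

## 2. Related Work

This section separates what is already known from what we add.

**Neighborhood Overlap.** The average overlap of $k$-nearest-neighbor sets is the criterion $Q_{NX}$ of Lee and Verleysen (2009), and it appears as MutualNN in Huh et al. (2024). Han (2026) relates its value at the middle scale to Blomqvist's correlation. The closest work is Soares et al. (2026), to whom the tie-free equivalence and the bound $\mathrm{TSI}\le M$ are due. The left inequality in our display (1) is a reformulation of the termwise estimate at the end of their proof.

**Distances Between Rankings.** For two rankings, let $I$ be the number of pairs that they order differently, and let $D$ be the sum of the absolute differences of ranks (Spearman's footrule). Diaconis and Graham (1977) proved $I\le D\le 2I$, along with a refinement of the lower bound that we do not address. At a single anchor, Theorem 2 is this inequality, so we claim no new inequality for rankings.

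The standard proof of $D\le 2I$ is an induction over adjacent swaps. The standard proof of $I\le D$ splits the inverted pairs into two types and counts each type separately (see Chen et al., 2012, Section 4; Grinberg, 2020, Exercise 5.28). Duchin and Tapp (2026) instead construct shortest paths in a graph of rankings. We have not seen the derivation through display (1) elsewhere, although it is short enough that it may have been noticed before.

**Copulas.** Writing both statistics as sums of overlaps is the finite counterpart of two standard formulas. Kendall's tau integrates a copula against itself, and the footrule integrates it along the diagonal. The continuous form of the two-sided bound is given by Kokol Bukovšek and Stopar (2023).

## 3. Background & Notation

Let $X=(x_1,\dots,x_N)$ and $Y=(y_1,\dots,y_N)$ be paired representations, where $N\ge3$. Let $d_X$ and $d_Y$ be real-valued distance functions, which need not satisfy any metric axiom. From an anchor $i$, we say that $l$ is *nearer* than $j$ in $X$ if $d_X(x_i,x_l)<d_X(x_i,x_j)$. For $j\ne i$ and $0\le k\le N-2$, set

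$$
a_i(j)=\#\{l\ne i:\ l\text{ is nearer than }j\text{ in }X\},\qquad A_k(i)=\{j\ne i:\ a_i(j)<k\}.
$$

Define $b_i(j)$ and $B_k(i)$ in the same way from $Y$. These ranks lie in $\{0,\dots,N-2\}$, and $l$ is nearer than $j$ in $X$ exactly when $a_i(l)<a_i(j)$.

There are *no ties* if, in each space, the $N-1$ distances from each anchor are distinct. Then $a_i$ and $b_i$ are bijections onto $\{0,\dots,N-2\}$, and $A_k(i)$ and $B_k(i)$ are the sets of $k$ nearest neighbors. When there are ties, these sets also include every point tied with the $k$-th neighbor. We write $\triangle$ for symmetric difference.

**Definition 1 (Triplet Similarity Index).** An ordered triplet $(i,j,l)$ of distinct indices is *discordant* if

$$
\operatorname{sign}\big(d_X(x_i,x_j)-d_X(x_i,x_l)\big)\ne\operatorname{sign}\big(d_Y(y_i,y_j)-d_Y(y_i,y_l)\big).
$$

TSI is the fraction of the $N(N-1)(N-2)$ triplets that are not discordant.

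**Definition 2 (Mutual Nearest Neighbors).** In the absence of ties, and for $1\le k\le N-2$,

$$
\mathrm{MutualNN}_k=\frac1{Nk}\sum_{i=1}^N|A_k(i)\cap B_k(i)|,\qquad 
M=\frac1{\binom{N-1}{2}}\sum_{k=1}^{N-2}k\cdot\mathrm{MutualNN}_k .
$$

The weights in $M$ are positive and sum to 1.

## 4. Ordinal Similarity and Neighborhood Consistency

### 4.1 Perfect Alignment

A neighborhood that contains a point also contains every point at least as near. A discordant triplet is therefore visible at one scale that we can name in advance.

**Theorem 1 (Perfect TSI means identical neighborhoods).** *With or without ties, $\mathrm{TSI}=1$ if and only if $A_k(i)=B_k(i)$ for all $i$ and all $1\le k\le N-2$. In particular, without ties,*

$$
\mathrm{TSI}=1\iff \mathrm{MutualNN}_k=1\ \text{ for all }k\in\{1,\dots,N-2\}.
$$

The second statement is Corollary 1 of Soares et al. (2026). Their proof was already short, so the saving in Appendix A.1 is modest. Our argument does not reconstruct the ranking, does not use the boundary scales $0$ and $N-1$, and does not need the $k$-th neighbor to be unique.

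### 4.2 Partial Alignment

The larger simplification concerns the quantitative statement.

**Theorem 2 (TSI and multi-scale MutualNN agree within a factor of two).** *Without ties,*

$$
1-M\ \le\ 1-\mathrm{TSI}\ \le\ 2\,(1-M).
$$

The left inequality is the bound $\mathrm{TSI}\le M$ of Soares et al. (2026), and the right one is its converse. Together they give the tie-free equivalence again, because $M=1$ exactly when every $\mathrm{MutualNN}_k$ equals 1.

**One triangle.** The proof, given in Appendix A.2, rests on the three sets $A_p$, $B_p$ and $B_q$ around a fixed anchor. For $0\le p,q\le N-2$,

$$
|p-q|\ \le\ |A_p\triangle B_q|\ \le\ |A_p\triangle B_p|+|p-q|. \tag{1}
$$

Take $p$ and $q$ to be the two ranks of a point, and sum over the points. The middle term counts discordant triplets. Each of the other three terms counts unshared neighbors over all scales.

This replaces the Kendall reformulation and the staged reduction in the original proof. It also replaces both the induction and the two-type count in the classical proof.

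## 5. Illustrative Examples

### 5.1 The Triangle at One Anchor

Suppose an anchor orders four points as $1,2,3,4$ in $X$ and as $4,2,3,1$ in $Y$. The three members of (1) are as follows.

| Point | Ranks $(p,q)$ | $A_p\triangle B_q$ | Left | Middle | Right |
|---|---|---|---|---|---|
| 1 | $(0,3)$ | $\{2,3,4\}$ | 3 | 3 | 3 |
| 2 | $(1,1)$ | $\{1,4\}$ | 0 | 2 | 2 |
| 3 | $(2,2)$ | $\{1,4\}$ | 0 | 2 | 2 |
| 4 | $(3,0)$ | $\{1,2,3\}$ | 3 | 3 | 5 |
| Total | | | 6 | 10 | 12 |

This anchor has 10 discordant triplets. It has 6 unshared neighbors, two at each of the three scales.

### 5.2 Both Constants Are Optimal

Exchanging two adjacent points makes the left inequality of Theorem 2 exact. Exchanging the first and last points makes the right one nearly exact.

**Proposition 1 (Sharpness in Euclidean space).** *For every $N\ge3$, there are tie-free Euclidean representations with $1-\mathrm{TSI}=1-M>0$, and others with $1-\mathrm{TSI}=(2-3/N)(1-M)>0$.*

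The construction is given in Appendix A.3.

## 6. Conclusion

TSI and multi-scale MutualNN measure the distance between the same two chains of sets, under two different pairings. This observation reduces the main theorem of Soares et al. (2026) to two direct counts and one line of inequalities, and it supplies an optimal converse to their bound. The equivalence at perfect alignment needs only one neighborhood and remains true with ties.

## Appendix

## A. Proofs

The proofs of the two theorems are independent of each other and use only Section 3.

### A.1 Perfect Alignment

**Theorem 1 (restated).** *$\mathrm{TSI}=1$ if and only if $A_k(i)=B_k(i)$ for all $i$ and all $1\le k\le N-2$. Without ties, this holds if and only if $\mathrm{MutualNN}_k=1$ for all such $k$.*

*Proof.* If no triplet is discordant, then $a_i=b_i$ for every $i$, so the neighborhoods coincide.

Otherwise, after exchanging $X$ and $Y$ if necessary, there are an anchor $i$ and points $j,l$ such that $j$ is nearer than $l$ in $X$ but not in $Y$. For $k=a_i(l)\in\{1,\dots,N-2\}$, the set $A_k(i)$ contains $j$ and omits $l$. The set $B_k(i)$ cannot do so, because $b_i(l)\le b_i(j)$. Hence $A_k(i)\ne B_k(i)$.

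Without ties both sets have $k$ elements, so their equality for all $i$ is the statement $\mathrm{MutualNN}_k=1$. ∎

### A.2 Partial Alignment

**Theorem 2 (restated).** *Without ties, $1-M\le1-\mathrm{TSI}\le2(1-M)$.*

*Proof.* Fix an anchor $i$ and omit it from the notation for ranks and neighborhoods. The set $A_{a(j)}$ consists of the points nearer than $j$ in $X$, and $B_{b(j)}$ of those nearer than $j$ in $Y$. The number of discordant triplets with anchor $i$ is therefore

$$
T_i=\sum_{j\ne i}|A_{a(j)}\triangle B_{b(j)}|.
$$

A point $j$ lies in $A_k\triangle B_k$ exactly when $\min(a(j),b(j))<k\le\max(a(j),b(j))$. Counting the pairs $(j,k)$ in two ways gives

$$
D_i:=\sum_{k=0}^{N-2}|A_k\triangle B_k|=\sum_{j\ne i}|a(j)-b(j)|.
$$

Display (1) holds for two reasons. The sets $A_p$ and $B_q$ have sizes $p$ and $q$, which gives its left inequality. The triangle inequality through $B_p$ gives its right inequality, because $B_p$ and $B_q$ are nested and so $|B_p\triangle B_q|=|p-q|$.

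Put $p=a(j)$ and $q=b(j)$ in (1), and sum over $j\neq i$. Since $a(j)$ takes each value $0,\dots,N-2$ once,

$$
D_i\ \le\ T_i\ \le\ D_i+D_i .
$$

Finally, sum over the anchors. By definition, $\sum_iT_i=N(N-1)(N-2)(1-\mathrm{TSI})$. Since $|A_k\triangle B_k|=2(k-|A_k\cap B_k|)$,

$$
\sum_iD_i=2N\sum_{k=1}^{N-2}k\,(1-\mathrm{MutualNN}_k)=N(N-1)(N-2)(1-M).
$$

Dividing by $N(N-1)(N-2)$ proves the theorem. ∎

Here $D_i$ is the footrule of the rankings $a$ and $b$, and $T_i$ is twice their number of inverted pairs. The line $D_i\le T_i\le 2D_i$ is thus the Diaconis–Graham inequality.

### A.3 Sharpness

**Proposition 1 (restated).** *For every $N\ge3$, the ratio $(1-\mathrm{TSI})/(1-M)$ takes the values $1$ and $2-3/N$ on tie-free Euclidean representations.*

*Proof.* Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and let $\pi$ be a permutation of $\{1,\dots,N\}$. Set $x_j=\sqrt j\,e_j$ and $y_j=\sqrt{\pi(j)}\,e_j$. For $i\ne j$,

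$$
\|x_i-x_j\|^2=i+j,\qquad \|y_i-y_j\|^2=\pi(i)+\pi(j).
$$

Every anchor therefore orders the other points by $j$ in $X$ and by $\pi(j)$ in $Y$, with no ties. A triplet $(i,j,l)$ is discordant exactly when $\pi$ inverts the pair $\{j,l\}$. Hence $1-\mathrm{TSI}=\operatorname{inv}(\pi)/\binom N2$, where $\operatorname{inv}(\pi)$ is the number of inverted pairs.

First let $\pi$ exchange $1$ and $2$, so that $\operatorname{inv}(\pi)=1$. The only neighborhoods that change are those with $k=1$ and $i\ge3$. Thus $\sum_iD_i=2(N-2)$, and $1-M=1/\binom N2=1-\mathrm{TSI}$.

Next let $\pi$ exchange $1$ and $N$, so that $\operatorname{inv}(\pi)=2N-3$. Passing from $X$ to $Y$ changes each anchor's list as follows:

- For $1<i<N$, the first and last points are exchanged.
- For $i=1$, the last point moves to the front.
- For $i=N$, the first point moves to the end.

In each case, every neighborhood with $1\le k\le N-2$ loses exactly one member. Thus $\mathrm{MutualNN}_k=1-1/k$ and $1-M=2/(N-1)$, so the ratio is $(2N-3)/N$. ∎
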